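# Minimax rate optimality of presmoothing and suboptimality of maximum likelihood in mixture cure models with one continuous covariate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Presmoothing was proposed for the incidence of the logistic/Cox mixture cure model because it was more accurate than maximum likelihood in simulations. We prove that such an advantage exists and can be unbounded. The model has one continuous covariate, possibly discrete ones, and a latency density that is Lipschitz in the continuous covariate. We find the order of the minimax mean squared error for every sample size and every bound on the censoring of late events. With a suitable bandwidth, presmoothing attains this order under any conditionally independent censoring. If the censoring survival functions are comparable across covariate values, a data-driven bandwidth attains it without logarithmic loss. Maximum likelihood does not always attain it. When the baseline hazard of the uncured is $a<1$ times the censoring hazard and the covariate effects are at most $n^{-1/2+o(1)}$, its mean squared error is at least $n^{-a-o(1)}$, against $O(n^{-2a/(1+a)})$ for presmoothing. For $a=1$, its mean squared error for the cure probability at the mean covariate is asymptotically at least $9/4$ times that of presmoothing.

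**Keywords:** cure models; kernel smoothing; maximum likelihood; minimax risk; sufficient follow-up.

## 1. Introduction

In many studies of a time to event, part of the population is not at risk. A patient whose tumour has been eliminated will not relapse, and many borrowers will never default. These cured subjects always appear as censored. The evidence about their proportion lies mostly in the plateau of the Kaplan–Meier curve, where few observations may remain.

Mixture cure models describe separately the probability of being uncured (the incidence) and the survival of the uncured (the latency). The usual specification combines a logistic incidence with a Cox latency. It is fitted by maximum likelihood [16, 17], for instance with the package `smcure` [3]. Large sample theory for this estimator is given in [6, 9].

Musta, Patilea and Van Keilegom [14] proposed instead to estimate each subject's cure probability by a kernel method and to fit the logistic model to these estimates. They proved that this *presmoothing* estimator is asymptotically normal, verifying their conditions for one continuous covariate. Their theory requires a positive fraction of the subjects to be followed beyond a finite cure threshold. In such a regular setting no first order improvement on an efficient estimator is possible. The evidence that presmoothing has a smaller mean squared error, in [14] and in the sequel [15], is therefore numerical.

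In this paper we compare the two methods without assuming that the follow-up is long. A fixed point equation determines the order of the minimax risk, whether the follow-up is ample, barely sufficient or insufficient. The estimator of [14] attains this order when its bandwidth equals the minimax error. Under an additional condition on the censoring, such a bandwidth can be computed from the data. The maximum likelihood estimator can lose a power of $n$, although it uses a correct latency model that presmoothing ignores. We prove this when late events are heavily censored and the covariate effects are weak.

Several ingredients have precedents without covariates. The Kaplan–Meier estimator of the cure proportion goes back to [12], and recent results are surveyed in [11]. The behaviour of the Kaplan–Meier curve up to the last observation is studied in [7], and slower rates under heavy censoring in [4]. Tail extrapolation under extreme value assumptions, which we do not make, is developed in [1, 5]. It is also known that truncating large inverse probability weights stabilizes an average [8, 10], as does removing its extreme terms [13]. We show that smoothing in a covariate performs such a truncation at the optimal level, and that the semiparametric likelihood can fail to do so.

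Section 2 introduces the model and Section 3 the estimators. The results are stated in Section 4 and discussed in Section 5. All proofs are in Section 6.

## 2. Model description

Let $T\in(0,\infty]$ be the survival time, with $T=\infty$ for cured subjects, and let $C$ be a finite censoring time. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=\min(T,C)$, $\Delta=\mathbb 1\{T\le C\}$ and $X=(1,Z')'$. We assume that $T\perp C\mid X$ and that
$$
S(t|x)=P(T>t\mid X=x)=1-\phi(\gamma_0'x)+\phi(\gamma_0'x)S_u(t|x),
$$
where $\phi$ is the logistic function and $S_u(\cdot|x)$ is a proper survival function with density $f_u(\cdot|x)$. The cure probability is $\pi_0(x)=1-\phi(\gamma_0'x)$. We write $\gamma=(\alpha,\eta')'$, with $\alpha$ the intercept, and $\bar G(t|x)=P(C\ge t\mid X=x)$. The logistic/Cox model is the special case
$$
S_u(t|x)=\exp\{-\Lambda_0(t)e^{\beta_0'z}\}.
$$

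The following conditions hold throughout.

* **(A1)** $Z=(U,D')'$, where $D$ takes finitely many values and may be absent. Given $D$, the scalar $U$ has a continuous positive density on a fixed compact interval. Moreover $EZ=0$ and $\mathrm{Var}(Z)$ is nonsingular.
* **(A2)** $\gamma_0$ belongs to a compact convex set $\Gamma$ that has an interior point of the form $(\alpha,0)$. In the Cox case, $\beta_0$ belongs to a compact neighbourhood $\mathcal B$ of zero.
* **(A3)** There is a function $\bar f$ with $\int\bar f\le c_0$ such that $|f_u(t|x)-f_u(t|x^*)|\le|u-u^*|\bar f(t)$ whenever $x$ and $x^*$ have the same discrete part.

For large enough $c_0$, (A3) holds for every Cox latency with a density. We require neither a cure threshold nor any smoothness of $\bar G$.

## 3. Estimation approaches

### 3.1. Presmoothing

Let $b$ be a bandwidth and let the kernel satisfy the following condition.

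* **(A4)** $K$ takes values in $[0,1]$, vanishes outside $[-1,1]$ and is bounded away from zero on $[-1/2,1/2]$.

With $0/0=0$, put
$$
w_{ij}=K\Big(\frac{U_j-U_i}{b}\Big)\mathbb 1\{D_j=D_i\},\qquad R_i(t)=\sum_jw_{ij}\mathbb 1\{Y_j\ge t\},\qquad q_{ij}(t)=\frac{w_{ij}\mathbb 1\{Y_j\ge t\}}{R_i(t)}.
$$
The Beran estimator [2] at $X_i$ is $\hat S_i(t)=\prod_{j:Y_j\le t}\{1-\Delta_jq_{ij}(Y_j)\}$, and $\hat\pi(X_i)=\hat S_i(\infty)$. As in [14], $\hat\gamma_n$ maximizes over $\Gamma$ the criterion
$$
\frac1n\sum_{i=1}^n\Big[\{1-\hat\pi(X_i)\}\log\phi(\gamma'X_i)+\hat\pi(X_i)\log\{1-\phi(\gamma'X_i)\}\Big].\tag{1}
$$

We also propose a bandwidth rule. Use the first $\lfloor n/2\rfloor$ subjects as a pilot sample, and let $r_j$ be the number of pilot subjects at risk at $Y_j$. Define
$$
\hat b^2=\frac1n+\sum_j r_j^{-2},\tag{2}
$$
where the sum is over all uncensored pilot observations *except the largest one*. Thus $\hat b$ is a Greenwood-type standard error with its last term removed. We denote by $\hat\gamma_n^{\rm ad}$ the presmoothing estimator computed from the remaining subjects with bandwidth $\hat b$.

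### 3.2. Maximum likelihood

Order the sample by increasing $Y$, and let $J$ be the index of the last event. The plateau contains $m=n-J$ observations. The baseline cumulative hazard has jumps $\lambda_i>0$ at the events, and $\lambda_i=0$ otherwise. Put $s_i=\sum_{l\le i}\lambda_l$ for $0\le i\le J$. The zero-tail constraint of [17] sets $s_i=\infty$ for $i>J$. The log-likelihood is
$$
\ell=\sum_{\Delta_i=1}\log\lambda_i+\sum_{i=1}^nh_{\Delta_i}(s_i,Z_i),\tag{3}
$$
where
$$
\begin{aligned}
h_1(s,z)&=\log\phi(\alpha+\eta'z)+\beta'z-se^{\beta'z},\\
h_0(s,z)&=\log\{1-\phi(\alpha+\eta'z)+\phi(\alpha+\eta'z)\exp(-se^{\beta'z})\}.
\end{aligned}
$$
We let $\tilde\gamma_n$ be the incidence component of any maximizer of (3) over the jumps and $(\gamma,\beta)\in\Gamma\times\mathcal B$.

## 4. Theoretical results

We write $\lesssim$ for inequality up to a constant, and $c$ for positive constants that may change between lines. In Theorems 1–3 the constants depend only on the law of $Z$, on $\Gamma$, on $K$ and on $c_0$.

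### 4.1. The difficulty with limited follow-up

For an uncured subject, $Q=\bar G(T|X)$ is the probability that the event is observed. Define
$$
\psi(k)=E\Big[\frac1{1+kQ}\,\Big|\,T<\infty\Big],
$$
and let $\rho_n$ be the unique solution of
$$
\rho=\psi(n\rho).\tag{4}
$$
Since $\psi(k)\ge1/(1+k)$, we have $1/(2\sqrt n)\le\rho_n\le1$.

The follow-up condition of [14] keeps $Q$ away from zero, so that $\rho_n^2\asymp1/n$. If instead $P(Q\le v\mid T<\infty)=v^a$, then
$$
\rho_n^2\asymp
\begin{cases}
1/n,&a>1,\\
(\log n)/n,&a=1,\\
n^{-2a/(1+a)},&a<1.
\end{cases}
$$
For exponential latency and censoring times, $a$ is the ratio of their hazard rates.

An observed event lowers the Kaplan–Meier curve by about $1/(nQ)$, so one late event can have a large effect. Under presmoothing it affects only a fraction of order $b$ of the estimates $\hat\pi(X_i)$. The price is that each window, having about $nb$ subjects, misses a proportion of at most about $\psi(nb)$ of the event distribution. Equation (4) balances these two effects.

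### 4.2. Optimality of presmoothing

**Theorem 1.** *Assume (A1)–(A4). For all $n\ge4$ and $1/n\le b\le1$,*
$$
E\|\hat\gamma_n-\gamma_0\|^2\lesssim\{b+\psi(nb)\}^2 .
$$

Let $A$ be any distribution function on $[0,1]$. Denote by $\mathcal P(A)$ the set of laws satisfying (A1)–(A3), with the given law of $Z$, such that $P(Q\le v\mid T<\infty)\le A(v)$ for all $v$. Let $\mathcal P_{\rm Cox}(A)$ be the subset with Cox latency. Let $\rho_n(A)$ solve (4) when $Q$ has distribution $A$.

**Theorem 2.** *Assume (A1)–(A4) and take $b=\rho_n(A)$. For every $A$ and every $n\ge4$,*
$$
\rho_n(A)^2\lesssim\inf_{\bar\gamma}\sup_{\mathcal P_{\rm Cox}(A)}E\|\bar\gamma-\gamma_0\|^2\le\sup_{\mathcal P(A)}E\|\hat\gamma_n-\gamma_0\|^2\lesssim\rho_n(A)^2,
$$
*where the infimum is over all estimators.*

Thus knowing that the latency follows a Cox model does not improve the minimax rate.

For the data-driven bandwidth we need one more condition. It holds, for example, when censoring is independent of the covariates.

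* **(A5)** $\bar G(t|x)\le c_0\bar G(t|x^*)$ for all $t,x,x^*$, where $c_0\ge1$.

**Theorem 3.** *Assume (A1)–(A5). For all $n\ge8$, $E\|\hat\gamma^{\rm ad}_n-\gamma_0\|^2\lesssim\rho_n^2$.*

The laws used for the lower bound in Theorem 2 satisfy (A5). Under this condition, one estimator is therefore minimax up to a constant for all $A$ simultaneously.

### 4.3. Suboptimality of maximum likelihood

Let $C$ have a density and be independent of $(T,X)$, with survival function $\bar G$. For a fixed $0<a\le1$, consider the correctly specified logistic/Cox model with
$$
\Lambda_0=-a\log\bar G .\tag{5}
$$
The intercept $\alpha_0$ is fixed, with $(\alpha_0,0)$ interior to $\Gamma$. The covariate effects $\theta_0=(\eta_0,\beta_0)$ may depend on $n$. Let $p_0=1-\phi(\alpha_0)$ be the cure probability at the mean covariate. Let $\hat p_n$ and $\tilde p_n$ be its estimates based on $\hat\gamma_n$ and $\tilde\gamma_n$.

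**Theorem 4.** *Assume (A1)–(A4) and the model (5).*

*(i) Let $a<1$ and $\|\theta_0\|\le n^{-1/2+\varepsilon+o(1)}$, where $0\le\varepsilon<a/(5+5a)$. Then*
$$
E\|\tilde\gamma_n-\gamma_0\|^2\ge E(\tilde p_n-p_0)^2\ge n^{-a-4\varepsilon(1-a)-o(1)},
$$
*whereas $E\|\hat\gamma_n^{\rm ad}-\gamma_0\|^2=O(n^{-2a/(1+a)})$. The ratio of the two risks grows as a power of $n$.*

*(ii) Let $a=1$, $\|\theta_0\|\le n^{-1/2+o(1)}$ and $b=n^{-1/2}$. Then*
$$
E(\tilde p_n-p_0)^2\ge\Big\{\frac98-o(1)\Big\}(1-p_0)\frac{\log n}{n},\qquad
E(\hat p_n-p_0)^2\le\Big\{\frac12+o(1)\Big\}(1-p_0)\frac{\log n}{n}.
$$

Taking $\theta_0=0$ shows that maximum likelihood is not rate optimal over $\mathcal P_{\rm Cox}(A)$ when $A(v)=v^a$ with $a<1$. For $a=1/2$, the two bounds are $n^{-1/2-o(1)}$ and $n^{-2/3}$. Part (ii) includes uniform latency and censoring times on the same interval.

The advantage does not require a finely tuned bandwidth. In part (i) with $\varepsilon=0$, Theorem 1 gives a polynomial gain for every $b=n^{-\zeta}$ with $a/2<\zeta<1/2$. When $a\le1/2$, this includes the whole range $1/4<\zeta<1/3$ allowed in [14].

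Nor does it depend on the absence of a cure threshold. Truncate the latency at the time $\tau_0$ with $\bar G(\tau_0)=n^{-3}$. For each $n$, the resulting law has $P(C>\tau_0)>0$ and an atom at $\tau_0$, as assumed in [9, 14]. The sample changes with probability at most $n^{-2}$, so Theorem 4 remains true.

## 5. Discussion

Presmoothing has a role beyond freeing the incidence from the latency model. It limits the influence of late events, and a smaller bandwidth limits it more. With one continuous covariate, the bandwidth that is optimal for this purpose also makes the smoothing bias small enough. With several continuous covariates our argument no longer gives the minimax rate. We have not studied the cross-validation bandwidth used in [14].

The result on maximum likelihood has two restrictions. First, it concerns weak covariate effects. This suffices for the minimax comparison, but for fixed nonzero effects the Cox structure carries information about the tail, and maximum likelihood may be better. Second, the excess risk comes from rare samples with large errors. We do not claim that the typical error is of larger order, or that this mechanism accounts for all the gains in the simulations of [14].

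## 6. Appendix

### 6.1. Proof of Theorem 1

Put $k=nb$. Let $\mu(t|x)$ be the hazard rate of $T$, and let $\mu_i=\mu(\cdot|X_i)$. Since $S\ge c$, condition (A3) gives
$$
|\mu(t|x^*)-\mu(t|x)|\lesssim b\{\bar f(t)+f_u(t|x)\}\tag{6}
$$
when $|u-u^*|\le b$ and the discrete parts agree. The right side has integral $O(b)$.

Given the covariates, the processes $M_j(t)=\Delta_j\mathbb 1\{Y_j\le t\}-\int_0^{t\wedge Y_j}\mu_j$ are orthogonal martingales. Put $\kappa_i(t)=\pi_0(X_i)\hat S_i(t-)/S(t|X_i)\in[0,1]$. Integration by parts for $\hat S_i/S(\cdot|X_i)$ gives the Duhamel identity
$$
\hat\pi(X_i)-\pi_0(X_i)=-\sum_j\int\kappa_iq_{ij}\,dM_j-\sum_j\int\kappa_iq_{ij}(\mu_j-\mu_i)\,dt+\int\kappa_i\mathbb 1\{R_i=0\}\mu_i\,dt.\tag{7}
$$
The middle term is $O(b)$, by (6) and $\sum_jq_{ij}\le1$. Hence
$$
W:=\frac1n\sum_iX_i\{\hat\pi(X_i)-\pi_0(X_i)\}=-M+O(b+\bar V),\tag{8}
$$
where
$$
M=\sum_j\int\frac1n\sum_iX_i\kappa_iq_{ij}\,dM_j,\qquad V_i=\int\mathbb 1\{R_i=0\}\mu_i\,dt\lesssim1,\qquad \bar V=\frac1n\sum_iV_i .
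$$

*An averaging inequality.* Let $\mathcal N(x)$ be the set of covariate values with the same discrete part as $x$ and continuous part within $b/2$ of $u$. Its probability is of order $b$. Given $X$, draw $X^*$ from the covariate law conditioned on $\mathcal N(X)$, and put $\bar G_b(t|X)=E[\bar G(t|X^*)\mid X]$. For convex $\chi:[0,1]\to[0,1]$,
$$
E\int\chi\{\bar G_b(t|X)\}\mu(t|X)\,dt\lesssim b+E[\chi(Q)\mid T<\infty].\tag{9}
$$
Indeed, Jensen's inequality lets us replace $\bar G_b(t|X)$ by $\bar G(t|X^*)$. By (6), replacing $\mu(t|X)$ by $\mu(t|X^*)$ costs $O(b)$. Finally, the law of $X^*$ has a bounded density with respect to that of $X$.

Fix $i\neq l$ and condition on $X_i,X_l$. Each of the other $n-2$ subjects independently lies in $\mathcal N(X_i)$ and is at risk at $t$ with probability at least $cb\bar G_b(t|X_i)$. Each such subject contributes at least $c$ to $R_i(t)$. Therefore
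$$
P\{R_i(t)=0\mid X_i,X_l\}\le e^{-ck\bar G_b(t|X_i)},\qquad E[1\wedge R_i(t)^{-1}\mid X_i,X_l]\lesssim\frac1{1+k\bar G_b(t|X_i)}.\tag{10}
$$

*The term $\bar V$.* If $|U_i-U_l|>b$, the two neighbourhoods are disjoint. The conditional probability that $R_i(t)=R_l(s)=0$ is then at most the product of the two exponential bounds in (10). For other pairs, use $V_l\lesssim1$ and $P(|U_i-U_l|\le b\mid X_i)\lesssim b$. The diagonal terms form a fraction $1/n\le b$ of all pairs. With $\psi_0=E[e^{-ckQ}\mid T<\infty]\lesssim\psi(k)$, inequality (9) gives
$$
E\bar V^2\lesssim(b+\psi_0)^2 .\tag{11}
$$

*The term $M$.* We have $2q_{ij}q_{lj}\le(q_{ij}^2+q_{lj}^2)\mathbb 1\{|U_i-U_l|\le2b\}$ and $\sum_jq_{ij}^2\le1\wedge R_i^{-1}$. By (6), the predictable variation of each coordinate of $M$ is at most a constant times
$$
\frac1{n^2}\sum_{i,l}\mathbb 1\{|U_i-U_l|\le2b\}\Big\{b+\int(1\wedge R_i^{-1})\mu_i\,dt\Big\}.
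$$
Using (9) and (10), we obtain
$$
E\|M\|^2\lesssim b\{b+\psi(k)\}.\tag{12}
$$
Thus $E\|W\|^2\lesssim\{b+\psi(k)\}^2$.

The criterion (1) has gradient $-W$ at $\gamma_0$, and its Hessian is at most $-cn^{-1}\sum_iX_iX_i'$ on $\Gamma$. By Chebyshev's inequality, this matrix is uniformly negative definite outside an event of probability $O(1/n)$. Outside that event, $\|\hat\gamma_n-\gamma_0\|\lesssim\|W\|$. The theorem follows because $\Gamma$ is bounded and $1/n\lesssim\{b+\psi(nb)\}^2$. ∎

### 6.2. Proof of Theorem 2

The upper bound follows from Theorem 1, since $v\mapsto1/(1+kv)$ is decreasing.

For the lower bound, put $\rho=\rho_n(A)$, $k=n\rho$ and $g(t)=A^{-1}(1-t)$ for $0<t<1$. Let $C\in[0,1]$ satisfy $P(C\ge t)=g(t)$ at the continuity points of $g$, and let $T,C,X$ be independent. The function $h=1/(1+kg)$ is nondecreasing, with $\int_0^1h=\rho$ and $gh\le1/k$.

Fix $(\alpha,0)$ interior to $\Gamma$ and a small constant $\delta>0$. Under $P_0$, let $T$ have subdensity $\phi(\alpha)$ on $(0,1)$. Under $P_1$, let it have subdensity $\phi(\alpha)(1-\delta h)$. The distribution of $Q$ is $A$ under $P_0$ and is stochastically larger under $P_1$. Both laws thus belong to $\mathcal P_{\rm Cox}(A)$, with $\beta=0$, and their intercepts differ by at least $c\rho$.

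Adding the contributions of uncensored and censored observations gives
$$
\chi^2(P_1,P_0)\lesssim\int_0^1gh^2+E\Big(\int_0^Ch\Big)^2=\int_0^1gh^2+2\int_0^1g(t)h(t)\int_0^th(s)\,ds\,dt\le\frac{3\rho}k=\frac3n .
$$
The divergence between the two sample laws is therefore bounded. Le Cam's two-point method [18, Chapter 2] gives the lower bound. ∎

### 6.3. Proof of Theorem 3

The $r_j$ in (2) are distinct integers larger than one, so $n^{-1/2}\le\hat b\le1$. Apply Theorem 1 conditionally on the pilot sample. Since $\psi(k/2)\le2\psi(k)$, it suffices to show that $E\hat b^2\lesssim\rho^2$ and $E\psi(n\hat b)^2\lesssim\rho^2$, where $\rho=\rho_n$.

Put $k=n\rho$ and $H(t)=P(Y\ge t)$. By (A5), $H(T)\asymp Q$ for uncured subjects. Call a time $t$ *late* if $H(t)\le1/k$. From (4),
$$
P(T\text{ late}\mid T<\infty)\lesssim\rho,\qquad E[Q^{-1}\mathbb 1\{T\text{ not late}\}\mid T<\infty]\lesssim k\rho .
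$$

*The bandwidth is not too large.* Given subject $j$ and at most one other subject, the binomial inverse moment bound shows that the conditional mean of $r_j^{-2}$ is $O(\{nH(Y_j)\}^{-2})$. The events that are not late therefore contribute $O(k\rho/n)=O(\rho^2)$ to $E\hat b^2$.

A late event $j$ appearing in (2) precedes another late event $l$, and $r_j^{-2}\le r_j^{-1}r_l^{-1}$. Sum over pairs and apply the conditional Cauchy–Schwarz inequality. The contribution of late events is then at most a constant times
$$
\big(E[\Delta\mathbb 1\{Y\text{ late}\}/H(Y)]\big)^2\lesssim\rho^2 .
$$

*The bandwidth is not too small.* Let $\Omega$ be the event that at most $4nH(t)$ pilot subjects are at risk at each time $t$ that is not late. Chernoff's bound at the levels $2^i/k$ of $H$ gives $P(\Omega^c)\lesssim e^{-c/\rho}\lesssim\rho^2$. For $b\le\rho$, consider the sum over the pilot sample
$$
\Xi=\sum_j\frac{\Delta_j\mathbb 1\{Y_j\text{ not late}\}}{\{1+nbH(Y_j)\}^2}.
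$$
On $\Omega\cap\{\hat b\le b\}$ we have $\Xi\le1+16\hat b^2/b^2\le17$.

When $T$ is not late, $Q/(1+nbQ)\ge c/k$. Hence $E\Xi\ge c\psi(nb)/\rho-O(1)$. The summands are independent and lie in $[0,1]$, so
$$
P(\Omega,\ \hat b\le b)\le e^{17}Ee^{-\Xi}\lesssim e^{-c\psi(nb)/\rho}.
$$
As $\psi$ is continuous and nonincreasing, $P\{\Omega,\ \psi(n\hat b)\ge x\}\lesssim e^{-cx/\rho}$ for $x>\rho$. Integration completes the proof. ∎

### 6.4. Proof of Theorem 4: maximum likelihood

Constants may now also depend on $a$, $\alpha_0$ and $\mathcal B$. Use the ordering of Section 3.2, and put
$$
r_i=n-i+1,\qquad L=\max(n\|\theta_0\|^2,\log^2n),\qquad\epsilon_n=n^{-a/(1+a)}\log n .
$$
For a generic parameter, write $\theta=(\eta,\beta)$, $\varphi=\phi(\alpha)$ and $p=1-\varphi$. Define
$$
\xi_\delta(s,z)=h_\delta(s,z)-h_\delta(s,0),\qquad\mathcal D=\frac1{\varphi p}\partial_\alpha+\frac{1-e^s}{\varphi}\partial_s .
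$$
At $s=\infty$ the second term of $\mathcal D$ is omitted. We write $E_Z$ for expectation over an independent copy of $Z$.

Put $g(s,z)=\phi(\alpha+\eta'z-se^{\beta'z})$. At a maximizer of (3), each event satisfies
$$
1/\lambda_i=\sum_{l=i}^Je^{\beta'Z_l}\{\Delta_l+(1-\Delta_l)g(s_l,Z_l)\}.
$$
If $\nu_i$ is the number of events with index at least $i$, it follows that
$$
c/n\le\lambda_i\le e^{O(\|\theta\|)}/\nu_i,\qquad\lambda_J=e^{-\beta'Z_J},\qquad s_J\le c_1\log n\tag{13}
$$
for a constant $c_1$.

Let $\mathcal F$ consist of the coordinates of $z$ and the following functions of $z$, for all $(\gamma,\beta)\in\Gamma\times\mathcal B$:

* $\xi_\delta$, $\mathcal D\xi_\delta$ and their derivatives in $s$, for $\delta=0,1$ and $0\le s\le c_1\log n$;
* $\xi_0$ and $\mathcal D\xi_0$ at $s=\infty$.

A *block* is a set of the form $\{i:j\le i\le l,\ \Delta_i=\delta\}$.

**Lemma 1.** *There is an event $\mathcal E$ with $P(\mathcal E^c)\le e^{-L}$ on which, for all blocks $I$ and all $\xi\in\mathcal F$,*
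$$
\Big|\sum_{i\in I}\{\xi(Z_i)-E_Z\xi(Z)\}\Big|\lesssim\sqrt{L|I|}\,\|\xi\|_\infty+1/n .
$$

*Proof.* Let $P_0$ be the law with $\theta_0$ replaced by zero. Under $P_0$, the ordered covariates are i.i.d. given all the $(Y_i,\Delta_i)$. The functions in $\mathcal F$ are Lipschitz in $(s,\gamma,\beta)$ with constants polynomial in $n$, so $\mathcal F$ has a uniform $n^{-2}$-net of polynomial size. There are at most $2n^2$ blocks. Hoeffding's inequality gives the assertion outside an event of $P_0$-probability $e^{-c_2L}$, with $c_2$ as large as we wish.

The $\chi^2$ divergence of one observation from $P_0$ is $O(\|\theta_0\|^2)$. Indeed, this holds for the complete data, where the cure status is Bernoulli and $\Lambda_0(T)$ is exponential for the uncured. By the Cauchy–Schwarz inequality, $P(\mathcal E^c)^2\le e^{-c_2L+O(L)}$. ∎

The sequence $s_i$ is monotone, and $\xi(s_i,z)=\xi(0,z)+\int\partial_s\xi(s,z)\mathbb 1\{s<s_i\}\,ds$. Hence on $\mathcal E$, for blocks $I\subset\{1,\dots,J\}$ and $\xi\in\{\xi_\delta,\mathcal D\xi_\delta\}$,
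$$
\Big|\sum_{i\in I}\{\xi(s_i,Z_i)-E_Z\xi(s_i,Z)\}\Big|\lesssim1+\sqrt{nL}\,\log n\,\Big\{\|\xi(0,\cdot)\|_\infty+\sup_{s\le s_J}\|\partial_s\xi(s,\cdot)\|_\infty\Big\}.\tag{14}
$$

Let $S^{\rm KM}_i=\prod_{l\le i}(1-\Delta_l/r_l)$ be the pooled Kaplan–Meier estimator. The next lemma describes the effect of one late event.

**Lemma 2.** *Suppose that $\mathcal E$ occurs, that there are at least $cn$ events, and that*
$$
\sum_{i<J}\frac{\Delta_i}{r_i^2}\le\epsilon_n^2,\qquad|S_{J-1}^{\rm KM}-p_0|\lesssim\sqrt L\,\epsilon_n,\qquad L^2\log^3n\le m\le\frac{n^{a/(1+a)}}{\sqrt L\log^3n}.\tag{15}
$$
*Then $|\tilde p_n-p_0|\ge\{3/2-o(1)\}p_0/m$, uniformly over such samples.*

*Proof.* All parameters refer to the maximizer unless stated otherwise.

*Step 1: the fitted covariate effects are small.* Put $\bar S_i=E_Z\exp h_0(s_i,Z)$ and $x_i=\log(\bar S_{i-1}/\bar S_i)\ge0$. The nonparametric log-likelihood of this survival curve is
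$$
\bar\ell=\sum_{\Delta_i=1}\log(\bar S_{i-1}-\bar S_i)+\sum_{\Delta_i=0}\log\bar S_i=\sum_{\Delta_i=1}\log(1-e^{-x_i})-\sum_i(r_i-\Delta_i)x_i .
$$
It is at most the Kaplan–Meier value $\ell^{\rm KM}$. Since $y\le e^y-1$, each event satisfies
$$
\lambda_iE_Z\exp h_1(s_i,Z)\le\bar S_{i-1}-\bar S_i.
$$

The differences $\log E_Ze^{h}-E_Zh$, for $h=h_{\Delta_i}(s_i,Z)$, are nonnegative. They are at least $c\,\mathrm{Var}_Z(h)$ when $s_i$ is bounded. By (13), the first half of the events contains at least $cn$ disjoint pairs whose values $s,s^*$ are bounded and satisfy $s^*-s\ge c$.

For such a pair, $h_1(s,Z)-h_1(s^*,Z)=(s^*-s)e^{\beta'Z}$ has standard deviation at least $c\|\beta\|$. Also, $h_1(s,Z)$ has standard deviation at least $c\|\eta\|-O(\|\beta\|)$. The two variances of the pair therefore sum to at least $c\|\theta\|^2$.

The functions $\xi_\delta(0,\cdot)$, $\partial_s\xi_\delta$ and $\xi_0(\infty,\cdot)$ are uniformly $O(\|\theta\|)$. Using (14), and Lemma 1 for the plateau, we obtain
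$$
\ell\le\bar\ell-cn\|\theta\|^2+O(1+\sqrt{nL}\,\|\theta\|\log n).\tag{16}
$$

For comparison, consider the parameter with $\theta=0$, $p=S_J^{\rm KM}$, $\lambda_J=1$ and $\varphi e^{-s_i}=S_i^{\rm KM}-S_J^{\rm KM}$ for $i<J$. It is admissible because $S_J^{\rm KM}\to p_0$. Its censored likelihood factors equal the Kaplan–Meier ones. For an event $i<J$, the ratio of the factors is $\lambda_i/(e^{\lambda_i}-1)\ge e^{-\lambda_i}$, and for $i=J$ it is $e^{-1}$. Kaplan–Meier jumps are at least $1/n$, so this parameter has $s_J\le1+\log n$. Thus the maximum of (3) is at least $\ell^{\rm KM}-1-\log n$.

Combining this with (16) gives
$$
n\|\theta\|^2+(\ell^{\rm KM}-\bar\ell)\lesssim L\log^2n.\tag{17}
$$
In particular, $\|\theta\|\log n\to0$.

*Step 2: the fitted survival probability before the last event.* For $r\ge2$, the function $\log(1-e^{-x})-(r-1)x$ is maximal at $x^*=-\log(1-1/r)$. On $(0,x^*]$ its second derivative is at most $-r(r-1)$. The Cauchy–Schwarz inequality therefore gives
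$$
\log\frac{\bar S_{J-1}}{S_{J-1}^{\rm KM}}\le\Big\{2(\ell^{\rm KM}-\bar\ell)\sum_{i<J}\frac{\Delta_i}{r_i(r_i-1)}\Big\}^{1/2}\lesssim\sqrt L\,\epsilon_n\log n=o(1/m).
$$
Put $\sigma_i=\varphi e^{-s_i}$ and $\omega=\sigma_{J-1}$. Since $\bar S_{J-1}=p+\omega+O(\|\theta\|)$, we conclude from (15) and (17) that
$$
p+\omega\le p_0+o(1/m).\tag{18}
$$

*Step 3: the mass assigned to the last event.* If $\gamma$ is on the boundary of $\Gamma$, then $|p-p_0|\ge c$ because $\eta\to0$, and the lemma holds.

Otherwise, keep $\theta$ fixed and add the same small number to $\varphi=\sigma_0,\sigma_1,\dots,\sigma_J$. This is an admissible path, so the derivative of $\ell$ along it is zero. Since $\lambda_i=\log(\sigma_{i-1}/\sigma_i)$, this equation reads
$$
0=\sum_{\Delta_i=1}\frac1{\sigma_i}\Big(1-\frac{1-e^{-\lambda_i}}{\lambda_i}\Big)-\frac mp+\sum_i\mathcal D\xi_{\Delta_i}(s_i,Z_i).\tag{19}
$$
By (13), $\lambda_J\to1$, so the last event contributes $\{1+o(1)\}/\omega$ to the first sum. For the other events, use $(1-e^{-\lambda})/\lambda\le(1+e^{-\lambda})/2$. Their contribution is at least
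$$
\frac12\sum_{i<J}\Big(\frac1{\sigma_i}-\frac1{\sigma_{i-1}}\Big)=\frac1{2\omega}-\frac1{2\varphi}.
$$

It remains to bound the last sum in (19) from below. With $\varphi_z=\phi(\alpha+\eta'z)$, for finite $s$,
$$
\mathcal D\xi_1=\frac{\varphi-\varphi_z}{\varphi p}+\frac{e^s-1}{\varphi}(e^{\beta'z}-1),\qquad
\mathcal D\xi_0=\frac{g-\varphi_z}{\varphi p}+\frac{e^s-1}{\varphi}e^{\beta'z}g .
$$
On the plateau, $\mathcal D\xi_0=(\varphi-\varphi_z)/(\varphi p)$. This function is $O(\|\theta\|)$ and has mean $O(\|\theta\|^2)$, because $EZ=0$. By Lemma 1 and (17), its sum over the events and the plateau is $O(L\log^2n)$.

For $s\le s_J$, the logistic function and its first two derivatives at $\alpha+\eta'z-se^{\beta'z}$ are $O(e^{-s})$. As a function of $(\eta'z,\beta'z)$, $\mathcal D\xi_0$ vanishes at the origin and has second derivatives $O(\log^2n)$. Hence $E_Z\mathcal D\xi_0=O(\|\theta\|^2\log^2n)$. Similarly, $\mathcal D\xi_0(0,\cdot)$ and $\partial_s\mathcal D\xi_0$ are $O(\|\theta\|\log n)$. By (14) and (17), the censored observations before $J$ contribute $O(L\log^4n)$.

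Finally, (13) gives $s_i\le2+\log(n/\nu_i)$ for large $n$. At most $ne^{2-s}$ events therefore have $s_i>s$. Using $e^y-1\ge y$ and Lemma 1,
$$
\sum_{\Delta_i=1}(e^{s_i}-1)(e^{\beta'Z_i}-1)\ge\int_0^{s_J}e^s\sum_{\Delta_i=1,\ s_i>s}\beta'Z_i\,ds\ge-O\big(\|\theta\|\sqrt{nL}\,e^{s_J/2}\big).
$$
Since $e^{s_J}\lesssim1/\omega$, this is at least $-O(L\omega^{-1/2}\log n)$.

By (15), all these error terms are $o(m+1/\omega)$. Equation (19) thus gives $\omega\ge\{3/2-o(1)\}p/m$. Substitution in (18) proves the lemma. ∎

*Completion of the proof.* Index time by $v=\bar G(t)$. Since $\|\theta_0\|\log n\to0$, uniformly for $v\ge n^{-2}$ the subdensity of $T$ in this scale is $\{1+o(1)\}(1-p_0)av^{a-1}$. The subdensity of an observed event has an additional factor $v$. Put
$$
v_-=\frac{L^2\log^4n}{n},\qquad v_+=\frac{n^{-1/(1+a)}}{\sqrt L\log^3n},\qquad v_0=\frac{n^{-1/(1+a)}}{\sqrt{\log n}} .
$$
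The restriction on $\theta_0$ ensures that $v_+/v_-\to\infty$.

Condition on one specified subject having an event at $v\in[v_-,v_+]$. With probability tending to one, uniformly in $v$, the other $n-1$ subjects have the following properties.

1. They have no event at a level below $v_0$, since the expected number of such events is $O(nv_0^{1+a}+1/n)=o(1)$.
2. They have at least $cn$ events, and $\{1+o(1)\}np_0v$ of them are at risk at level $v$.
3. Their sum $\sum\Delta_i/r_i^2$, computed from their own risk sets, is at most $\epsilon_n^2$. Their Nelson–Aalen sum $\sum\Delta_i/r_i$ equals $-\log p_0+O(\sqrt L\epsilon_n)$.

To verify the third property, stop at level $v_0$, where the risk set is nonempty with probability tending to one. The mean of $\sum\Delta_i/r_i^2$ equals the variance of the Nelson–Aalen martingale, and is of order at most
$$
\frac1n\int_{v_0}^1v^{a-2}\,dv=o(\epsilon_n^2).
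$$
The marginal cumulative hazard at that level is $-\log p_0+O(\|\theta_0\|+v_0^a)$. Markov's inequality now gives the property.

When these properties hold, the specified subject is the last event and $m=\{1+o(1)\}np_0v$. It increases each earlier risk set by one, so $-\log S_{J-1}^{\rm KM}$ differs from the above Nelson–Aalen sum by $O(\epsilon_n^2)$. Hence (15) holds, and on $\mathcal E$ Lemma 2 gives
$$
|\tilde p_n-p_0|\ge\frac{3/2-o(1)}{nv}.
$$
The $n$ choices of the specified subject give disjoint events. Therefore
$$
E(\tilde p_n-p_0)^2\ge\Big\{\frac94-o(1)\Big\}\frac{(1-p_0)a}{n}\int_{v_-}^{v_+}v^{a-2}\,dv-e^{-L}.
$$
For $a<1$, the right side is of order $n^{-a}(L^2\log^4n)^{a-1}$, which gives the lower bound in (i). For $a=1$ and $L=n^{o(1)}$, the integral is $\{1/2-o(1)\}\log n$, which gives the lower bound in (ii). ∎

### 6.5. Proof of Theorem 4: presmoothing

In both parts, $P(Q\le v\mid T<\infty)\lesssim v^a$ for $v\ge n^{-2}$. In (i) this gives $\rho_n=O(n^{-a/(1+a)})$, and Theorem 3 applies.

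For (ii), use the notation of Section 6.1 with $k=\sqrt n$. Here $\psi_0=O(1/k)$ and $\psi(k)=O(k^{-1}\log n)$. By (8), (11) and (12),
$$
E\|W+M\|^2=O(1/n),\qquad E\|W\|^2=O(n^{-1}\log n).\tag{20}
$$
Outside an event of probability $O(e^{-ck})$, all windows of radius $b/2$ or $2b$ around a subject contain a number of subjects of order $k$. We may restrict to such covariates.

We use the following inequality [19, Lemma 2.1]. If a martingale $N$ starts at zero and has jumps bounded by $d$, then
$$
P(|N_t|\ge x,\ \langle N\rangle_t\le y)\le2\exp\{-x^2/(2y+2dx)\}.\tag{21}
$$

Let $B(v)$ be the value of $\sum_i\kappa_iq_{i1}$ at level $v$ when subject 1 is kept at risk throughout. The first coordinate $M^{(1)}$ of $M$ satisfies
$$
E(M^{(1)})^2=\frac{1-p_0+o(1)}n\int_{n^{-2}}^1E\big[\{vB(v)\}^2\big]\frac{dv}v+o(1/n).
$$
Binomial inverse moments and Minkowski's inequality show that the $L^4$ norm of $vB(v)$ is $O(1\wedge kv)$. The range $v\le1/k$ thus contributes $O(1)$ to the integral.

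Now fix $0<y<1/2$ and let $v=n^{-y}$, so that $kv$ grows polynomially. At this level, Bernstein's inequality gives $R_i=\{1+o_P(1)\}p_0v\sum_lw_{il}$ uniformly in $i$. The Duhamel identity up to this level, together with (21), gives $\kappa_i=p_0+o_P(1)$ uniformly in $i$. Keeping subject 1 at risk adds only $O(1/R_i)$ to the error. By (A1),
$$
vB(v)=\{1+o_P(1)\}\sum_i\frac{w_{i1}}{\sum_lw_{il}}\to1
$$
in probability. The $L^4$ bound and dominated convergence in $y$ yield
$$
E(M^{(1)})^2=\{1/2+o(1)\}(1-p_0)\frac{\log n}n .\tag{22}
$$

The jumps and predictable variation of each coordinate of $M$ are $O(b)$. By (20) and (21), $P(\|W\|>\delta)=O(1/n)$ for each fixed $\delta>0$. The same bound holds for the probability that $n^{-1}\sum_iX_iX_i'$ differs from its mean by more than $\delta$.

Outside these events, for small $\delta$, the maximizer $\hat\gamma_n$ is interior and $\|\hat\gamma_n-\gamma_0\|\lesssim\|W\|$. The score equation for the intercept, together with $EZ=0$ and $\eta_0\to0$, gives
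$$
|\hat p_n-p_0|\le|W^{(1)}|+O(\delta\|W\|).
$$
Use (20) and (22), and let first $n\to\infty$ and then $\delta\to0$. ∎
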